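# THE PRICE OF DEPENDENCE IS A MARGIN: COUPLING-ROBUST RECOURSE CONTRACTS FOR LOG-CONCAVE CHANNELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recourse contract bounds the probability that an applicant's realized response is rejected by a future model. When responses and model updates are logged separately, the contract must hold for every coupling of the two. In general the worst-case risk can then equal one while the risk under independence is arbitrarily small. We determine what the unknown coupling costs when both laws are log-concave. For a linear classifier, let $\Delta$ be the largest amount by which a coupling can lower the *mean* score. We prove that for every $\kappa>1$,

$$\sup_{\text{couplings}}\mathbb P\{\text{score}<0\}\ \le\ 3\,\mathbb P_{\text{independent}}\{\text{score}<\kappa\Delta\}^{1/(2+b(\kappa))},$$

where $b(\kappa)$ depends on $\kappa$ alone and is $O(\kappa^{-1/2})$ as $\kappa\to\infty$. One fixed margin therefore protects against arbitrary dependence at every contract level and in every dimension. No such bound holds for $\kappa<1$. The price $\Delta$ equals a nuclear norm of the two covariances up to a universal factor, and a similar inequality covers nonlinear scores with bounded mixed derivatives. The proofs rest on a dimension-free transport inequality for the denoising residual of an arbitrary log-concave law. Our constants are universal but large.

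## 1 INTRODUCTION

Recourse advice has to survive two perturbations: the applicant implements it imperfectly (Pawelczyk et al., 2022), and the institution updates its model (Upadhyay et al., 2021). Anonymous (2026) observed that these two channels are recorded in unpaired data, so a guarantee must cover all their couplings. That paper characterizes the worst-case risk $J^\uparrow$ on finite spaces by set certificates. It shows that $J^\uparrow$ can be one when the risk under independence is $1/m$, and its procedure abstains in eight of ten LendingClub cells.

This leaves a design question open. An institution that cannot observe the coupling can still recommend a point further inside the acceptance region. *How much extra margin makes the unknown coupling harmless, and does that amount grow as the contract becomes stricter?*

We answer this for log-concave channels. These include Gaussian, Laplace and logistic noise, uniform laws on convex sets, and the restrictions of all these to convex feasibility constraints. For such channels, dependence moves the tail of a linear score essentially no further than it can move the mean, apart from a polynomial change in the probability level.

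**Contributions.** Throughout, both channels are log-concave. (1) For linear classifiers we reduce the worst-coupling risk to the product risk at margin $\kappa\Delta$, for every $\kappa>1$ (Theorem 3.1). The threshold $\kappa=1$ is sharp (Proposition 3.4). (2) We prove a similar reduction for any score with bounded interaction (Theorem 3.2). (3) We compute $\Delta$ from covariances, and all worst-case moments of the linear score loss from its product moments, up to universal factors (Proposition 3.3, Corollary 3.5). (4) We prove the underlying transport inequality (Theorem 4.1). (5) We show that a single ellipsoid can need $\sqrt d$ times the necessary margin, up to a constant. We also build a tolerance set from pilot data whose guarantee is dimension-free once the scales of the channels are known (Section 5).

Decomposing a measure by a noisy Gaussian observation is stochastic localization (Eldan, 2013; 2020), which we use in the information-theoretic form of El Alaoui & Montanari (2022). The transport inequalities we combine are due to Talagrand (1996), Otto & Villani (2000) and Bobkov & Ledoux (2000). The lower bound on $\Delta$ uses the slicing theorem (Klartag & Lehec, 2025). To our knowledge, the residual inequality and the reduction of arbitrary couplings to the product coupling are new.

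## 2 PROBLEM FORMULATION

Fix a context, a recommendation and, until Section 5, one return time. The post-action state is a random vector $V\sim Q$, and the model in force has parameter $\vartheta\sim\nu$. Their means are $\bar v,\bar\theta$ and their covariances are $\Sigma_Q,\Sigma_\nu$. The score $s$ is a real Borel function on $\mathcal V\times\Theta$, where $\mathcal V$ and $\Theta$ are convex Borel sets carrying $Q$ and $\nu$. The applicant fails if $s(V,\vartheta)<0$.

**Definition 2.1** (Risks). With $\Pi(Q,\nu)$ the set of couplings,
$$J^\uparrow=\sup_{\varpi\in\Pi(Q,\nu)}\varpi\{s<0\},\qquad J_\otimes(u)=(Q\otimes\nu)\{s<u\}.$$

Thus $J_\otimes(u)$ is the probability, under independence, of failing to clear the threshold by a margin $u$. Unpaired data estimate it directly.

**Assumption 2.2** (Log-concave channels). Each of $Q$ and $\nu$ has a log-concave density on some affine subspace.

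The coupling affects the mean score only through the part of $s$ that is not a function of $v$ plus a function of $\theta$. For $z=(v,\theta)$ and $z'=(v',\theta')$, that part is measured by
$$D(z,z')=s(v,\theta')+s(v',\theta)-s(v,\theta)-s(v',\theta').$$

**Definition 2.3** (Interaction bound). A number $\Lambda\ge0$ is an *interaction bound* if there are matrices $A_1,A_2$ such that $X=A_1(V-\bar v)$ and $Y=A_2(\vartheta-\bar\theta)$ satisfy $\mathbb E|X|^2\le1$ and $\mathbb E|Y|^2\le 1$, and
$$|D(z,z')|\le\Lambda\,|A_1(v-v')|\,|A_2(\theta-\theta')|\quad\text{for all }z,z'\in\mathcal V\times\Theta .$$

For example, a twice continuously differentiable score with $\|\nabla_v\nabla_\theta s\|_{\rm op}\le L$ has interaction bound $L\sqrt{\operatorname{tr}\Sigma_Q\operatorname{tr}\Sigma_\nu}$.

**Definition 2.4** (Price of dependence). A score has *bilinear interaction* if $s(v,\theta)=\langle\theta,v\rangle+\phi(v)+\psi(\theta)$ for arbitrary Borel functions $\phi,\psi$. For such a score put
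$$\Delta=\max_{\varpi\in\Pi(Q,\nu)}\mathbb E_\varpi\big[-\langle V-\bar v,\vartheta-\bar\theta\rangle\big],\qquad \Lambda_*=\big\|\Sigma_Q^{1/2}\Sigma_\nu^{1/2}\big\|_{\rm nuclear}.$$

For a linear classifier $\phi$ and $\psi$ are constant, and $\Delta$ is the largest drop of the mean score relative to independence. It depends only on the two marginals.

We write $C,c$ for positive universal constants, $W_2$ for the quadratic Wasserstein distance, $I$ for mutual information, and $\|X\|_q=(\mathbb E|X|^q)^{1/q}$.

## 3 PRICING THE UNKNOWN COUPLING

**Theorem 3.1** (The mean shift prices the whole tail). *There is a function $b:(1,\infty)\to(0,\infty)$, with $b(\kappa)\le C/\sqrt\kappa$ for $\kappa\ge2$, such that the following holds. Under Assumption 2.2, every score with bilinear interaction satisfies*
$$J^\uparrow\le 3\,J_\otimes(\kappa\Delta)^{1/(2+b(\kappa))}\qquad\text{for all }\kappa>1 .$$

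**Theorem 3.2** (Nonlinear scores). *Under Assumption 2.2, every score with interaction bound $\Lambda$ satisfies*
$$J^\uparrow\le 3\,J_\otimes(\kappa\Lambda)^{1/(2+b_0(\kappa))}\qquad\text{for all }\kappa>1,$$
*where $b_0(\kappa)=544/\sqrt\kappa$ for $\kappa\ge32$ and $b_0(\kappa)=C(\kappa-1)^{-3}$ for $1<\kappa<32$.*

Neither margin depends on the contract level. A worst-case coupling may place its failures far out in both tails, where $V$ and $\vartheta$ are large. Even there, a margin computed from the bulk suffices.

**Proposition 3.3** (Size of the price). *Under Assumption 2.2 and bilinear interaction, $\Lambda_*$ is an interaction bound on the affine hulls of the supports, and*
$$c_0\Lambda_*\le\Delta\le\Lambda_*$$
*for a universal $c_0>0$. For Gaussian channels, $\Delta=\Lambda_*$.*

The upper bound and the Gaussian case are classical (Gelbrich, 1990). Under independence, the standard deviation of the interaction term is the Frobenius norm of the same matrix. Not knowing the coupling replaces a Frobenius norm by a nuclear norm.

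**Proposition 3.4** (Sharpness).

(i) (Threshold.) *Let $0\le\kappa<1$, and let $Q,\nu$ be any centered log-concave laws with $\Delta>0$. Along their tensor powers there are linear classifiers with $J^\uparrow\to1$ and $J_\otimes(\kappa\Delta)\to0$, where $\Delta$ is now the price of the tensor power.*

(ii) (Exponent.) *Let $\kappa\ge1$. Suppose that, for some constants $K$ and $b\ge0$, $J^\uparrow\le K J_\otimes(\kappa\Delta)^{1/(2+b)}$ for all log-concave channels and all scores with bilinear interaction. Then $b\ge1/(20\sqrt\kappa)$.*

(iii) (Log-concavity.) *For every $\kappa>1$ there are isotropic channels with uniformly subexponential one-dimensional marginals, and linear classifiers, such that $J_\otimes(\kappa\Delta)\to0$ while $\liminf J^\uparrow>0$.*

For a linear classifier, let $\xi=\langle\bar\theta,\bar v\rangle-\langle\vartheta,V\rangle$ be the loss of score relative to the nominal plan. The margin needed for a contract at level $\tau$ is
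$$M^\uparrow(\tau)=\inf\{m:\ \sup\nolimits_\varpi\varpi\{\xi>m\}\le\tau\}.$$
Let $M_\otimes(\tau)$ be the same quantity for the product coupling, and let $\varsigma$ be the standard deviation of $\xi$ under that coupling.

**Corollary 3.5** (The margin of a contract). *Under Assumption 2.2, for $\tau\in(0,1)$:*

(i) $M_\otimes(\tau)\le M^\uparrow(\tau)\le M_\otimes\big((\tau/3)^{2+b(\kappa)}\big)+\kappa\Delta$ *for all $\kappa>1$.*

(ii) *For all $q\ge1$,*
$$\tfrac12\big(\Delta+\|\xi\|_{L_q(Q\otimes\nu)}\big)\le\sup_\varpi\|\xi\|_{L_q(\varpi)}\le C\big(\Delta+\|\xi\|_{L_q(Q\otimes\nu)}\big).$$

(iii) *For every $\epsilon>0$ there is a constant $K$, depending only on $(\tau,\epsilon)$, with $|M^\uparrow(\tau)-\Delta|\le\epsilon\Delta+K\varsigma$.*

When $\varsigma=o(\Delta)$, part (iii) is a phase transition. For fixed $\epsilon$, the worst-coupling risk tends to one at margin $(1-\epsilon)\Delta$ and to zero at margin $(1+\epsilon)\Delta$.

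## 4 RARE EVENTS IN A LOG-CONCAVE CHANNEL

Conditioning on a failure event of probability $e^{-p}$ changes each marginal by at most $p$ in relative entropy. For a general log-concave law this can move the vector by order $p$, in a random direction. We show that the movement is essentially a translation that takes $O(p)$ nats to describe.

In this section $\mu$ is a centered log-concave law with $\int|x|^2d\mu\le1$, and $G$ is an independent standard Gaussian vector. For a precision $t>0$, define the denoiser
$$m_t(u)=\mathbb E[X\mid X+G/\sqrt t=u],\qquad X\sim\mu .$$
For $X'\sim\rho$, let $\mathcal R_t(\rho)$ be the law of the residual $X'-m_t(X'+G/\sqrt t)$. The denoiser is always that of $\mu$. All laws $\rho$ below have a finite second moment.

**Theorem 4.1** (Transport inequality for the residual). *For all $\rho$ and all $t>0$,*
$$W_2^2\big(\mathcal R_t(\rho),\mathcal R_t(\mu)\big)\le\frac4t\,\mathrm{KL}(\rho\,\|\,\mu).$$

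The law $\mu$ itself need not satisfy any quadratic transport inequality, since it may have exponential tails. The next result bounds the information in the observation. Put
$$\mathrm{mmse}_\rho(t)=\mathbb E\big|X'-\mathbb E[X'\mid X'+G/\sqrt t]\big|^2,\qquad I_\rho(t)=I(X';X'+G/\sqrt t).$$

**Corollary 4.2** (Cost of locating a rare event). *If $\mathrm{KL}(\rho\|\mu)\le p$ with $p>0$, then*
$$\mathrm{mmse}_\rho(t)\le\big(1+2\sqrt{p/t}\big)^2\ \text{ and }\ I_\rho(t)\le24t\qquad(t\ge p),$$
$$\mathrm{mmse}_\rho(t)\le16(p/t)^{2/3}\ \text{ and }\ I_\rho(t)\le24p^{2/3}t^{1/3}\qquad(t\le p).$$

To obtain the exact price $\Delta$ in place of $\Lambda_*$, we also need the residual to be nearly an independent summand of $\mu$.

**Lemma 4.3** (Splitting). *For $\epsilon\in(0,1)$ there is a constant $K_\epsilon$, depending only on $\epsilon$, with the following property. For every $t_0>0$ there are $t\in[\epsilon^{-2}t_0,K_\epsilon t_0]$ and a centered law $\alpha$ with $W_2(\mu,\alpha*\mathcal R_t(\mu))\le4\epsilon$.*

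The link to independence comes from taking two failing pairs and exchanging their models.

**Lemma 4.4** (Exchange). *Let $\varpi\in\Pi(Q,\nu)$ satisfy $\varpi\{s<0\}\ge e^{-p}$, and let $Z\sim\varpi(\cdot\mid s<0)$. Let $U$ be a random variable with $I(Z;U)\le ap$, and let $Z'$ be a conditionally independent copy of $Z$ given $U$. Suppose $\mathbb P\{D(Z,Z')\le2u\}\ge\beta>0$, and that $a\ge1$ or $\beta\ge1/2$. Then*
$$e^{-p}\le3\,J_\otimes(u)^{1/(2+a/\beta)} .$$

## 5 CERTIFICATION FROM UNPAIRED EVIDENCE

For a set $\mathcal C$ of models, let $B_{\mathcal C}$ be the set of states rejected by some member of $\mathcal C$. The set certificate of Anonymous (2026) is $J^\uparrow\le Q(B_{\mathcal C})+\nu(\mathcal C^c)$, and fresh data bound both terms without distributional assumptions. Its usefulness depends on the choice of $\mathcal C$. The default choice can be far from optimal.

**Proposition 5.1** (Ellipsoids overpay). *Let $V$ be uniform on $[-1,1]^d$, let $\vartheta$ have independent standard Laplace coordinates, let $s=m+\langle\theta,v\rangle$, and let $\tau=e^{-d}/5$. Then $J^\uparrow\le\tau$ for $m=7d$. For large $d$, no ellipsoid $\mathcal C$ has $Q(B_{\mathcal C})+\nu(\mathcal C^c)\le\tau$ unless $m\ge d^{3/2}/3$.*

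We instead combine balls in parameter space with constraints in prediction space. Draw independent pilot states $a_1,\dots,a_N\sim Q$, pilot centres $b_1,\dots,b_N\sim\nu$, and pilot models $\theta_1,\dots,\theta_{N^3}\sim\nu$. With $\min\emptyset=\infty$, put
$$\Theta_j=\{\theta\in\Theta:|A_2(\theta-b_j)|\le3\},\qquad \ell_{ij}=\min\{s(a_i,\theta_k):\theta_k\in\Theta_j\},$$
$$\mathcal C_N=\bigcup_{j\le N}\{\theta\in\Theta_j:\ s(a_i,\theta)\ge\ell_{ij}\ \text{for all }i\le N\}.$$

**Theorem 5.2** (A dimension-free tolerance set). *Under Assumption 2.2, if $\Lambda$ is an interaction bound with matrices $A_1,A_2$, then*
$$\mathbb E\big[Q(B_{\mathcal C_N})+\nu(\mathcal C_N^c)\big]\le CN^{-c}+N^6J_\otimes(18\Lambda).$$

So a pilot of size polynomial in $1/\tau$ gives expected certificate value at most $\tau$, whenever $J_\otimes(18\Lambda)$ is polynomially small in $\tau$. The construction needs $A_2$. For smooth scores this requires an upper bound on $\operatorname{tr}\Sigma_\nu$, and for $\Lambda=\Lambda_*$ it requires the covariances. Log-concavity is used only to show that the certificate is small. The certificate remains valid if the assumption fails.

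Realized recourse also involves partial compliance, substitution, non-return and changes of regime. Suppose responses fall into finitely many modes $i$ with probabilities $\alpha_i$, each with one return time or with non-return. Suppose model paths fall into finitely many regimes $j$ with probabilities $\omega_j$.

**Corollary 5.3** (Modes and return times). *Choose a set $\mathcal I$ of returning modes and a set $\mathcal J$ of regimes. For $i\in\mathcal I$ and $j\in\mathcal J$, suppose Theorem 3.1 or 3.2 applies to the state law in mode $i$ and the model law at that mode's return time in regime $j$. Call the resulting bound $u_{ij}$. Then under every coupling the terminal risk is at most*
$$\sum_{i\notin\mathcal I}\alpha_i+\sum_{j\notin\mathcal J}\omega_j+\sum_{i\in\mathcal I,\,j\in\mathcal J}\max(\alpha_i,\omega_j)\,u_{ij}.$$

## 6 RELATED WORK

**Robust recourse.** Existing generators guard against model change or multiplicity (Upadhyay et al., 2021; Turbal et al., 2025; Jabbari, 2026), or against noisy implementation (Pawelczyk et al., 2022). The contract, the set certificate, and the ball and prediction-space families that we combine come from Anonymous (2026). That paper relates the deployment risk to the product risk under a mutual-information budget or a recorded environment. Both restrict the coupling, whereas our assumption concerns only the observed marginals.

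**Dependence uncertainty.** Worst-case probabilities with fixed marginals have a dual description (Strassen, 1965), and there are classical bounds for sums of scalar risks (Makarov, 1982; Rüschendorf, 1982). The quantity $\Delta$ is a maximal correlation functional in the sense of Ekeland et al. (2012). Classical decoupling (de la Peña & Giné, 1999) treats structured dependence, such as U-statistics and martingales. Corollary 3.5(ii) allows any dependence.

**Log-concave measures.** The standard way to bound $\langle\vartheta,V\rangle$ under arbitrary dependence is Cauchy–Schwarz followed by the inequality of Paouris (2006). This is an ellipsoidal certificate, so Proposition 5.1 limits it. For isotropic $V$ and $\vartheta=-V$, Corollary 3.5(iii) recovers the qualitative thin-shell theorem of Klartag (2007). Latała & Wojtaszczyk (2008) conjectured an optimal concentration inequality for log-concave laws, in which sets are enlarged by centroid bodies. Mendelson et al. (2019) bound the covering numbers of those bodies by ellipsoids. Section 4 is close in spirit to both and uses neither.

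## 7 CONCLUSION AND LIMITATIONS

For log-concave channels and linear classifiers, the unknown coupling can be paid for with one margin. Any fixed multiple $\kappa>1$ of the worst-case mean shift suffices at all contract levels, at a polynomial cost in the level. No multiple below one does.

**Limitations.** (i) The constants are too large to use Theorems 3.1 and 3.2 numerically, and we report no experiments. (ii) The endpoint $\kappa=1$ is open. (iii) Log-concavity must hold at least within modes, and Proposition 3.4(iii) shows that a random overall noise scale can break the result. (iv) Proposition 3.4(ii) uses nonlinear $\phi$ and $\psi$, so purely linear classifiers may allow a better $b(\kappa)$. (v) Theorem 5.2 assumes i.i.d. model history and does not remove the history floor of Anonymous (2026).

## A QUOTED RESULTS

**(F1)** Affine images, products and convolutions of log-concave laws are log-concave (Prékopa, 1973).

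**(F2)** If $\mu$ is log-concave and $\alpha(dx)\propto e^{-t|x-u|^2/2}\mu(dx)$, then $W_2^2(\alpha',\alpha)\le(2/t)\,\mathrm{KL}(\alpha'\|\alpha)$ for every law $\alpha'$ (Talagrand, 1996; Otto & Villani, 2000; Bobkov & Ledoux, 2000).

**(F3)** Let $U$ have density $e^{-\Phi}$ with $\Phi$ smooth and convex, and put $B(u',u)=\Phi(u')-\Phi(u)-\langle\nabla\Phi(u),u'-u\rangle$. For any random vector $U'$, the infimum of $\mathbb E B(U',U)$ over couplings is at most $\mathrm{KL}(\operatorname{law}U'\|\operatorname{law}U)$ (Bobkov & Ledoux, 2000; Cordero-Erausquin, 2017).

**(F4)** If $\mu$ is log-concave and $(X,X')$ is a $W_2$-optimal coupling of $\mu$ and $\rho$, then $\mathrm{KL}(\operatorname{law}((1-\eta)X+\eta X')\|\mu)\le\eta\,\mathrm{KL}(\rho\|\mu)$ for $\eta\in[0,1]$ (McCann, 1997; Ambrosio et al., 2008, §9.4).

**(F5)** If $\rho$ has a finite second moment, then $I_\rho(t)=\frac12\int_0^t\mathrm{mmse}_\rho(r)\,dr$ (Guo et al., 2005).

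**(F6)** If $P$ is a polynomial of degree at most two in a log-concave vector $X$, then $\|P\|_{q'}\le C(q'/q)^2\|P\|_q$ for $1\le q\le q'$ (Carbery & Wright, 2001). In particular $\|X\|_4\le C\|X\|_2$.

**(F7)** A log-concave law on $\mathbb R^k$ with identity covariance has density at most $L_0^k$, where $L_0$ is universal. This is the standard functional form of the slicing theorem (Klartag & Lehec, 2025).

## B PROOFS

We begin with Section 4, on which the other results depend.

### B.1 Proof of Theorem 4.1

Let $X\sim\mu$, and let $e^{-\Phi}$ be the density of $U=X+G/\sqrt t$. The function $\Phi$ is smooth, and it is convex by (F1). The posterior given $U=u$ is $\mu_u(dx)\propto e^{-t|u-x|^2/2}\mu(dx)$. Let $\bar\mu_u$ be its translate with mean zero. Differentiation gives
$$\nabla\Phi(u)=t\,(u-m_t(u)),\qquad \nabla m_t(u)=t\operatorname{Cov}(\mu_u).$$
Since $\nabla^2\Phi\succeq0$, it follows that
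$$0\preceq\nabla m_t\preceq \mathrm{Id}.\tag{1}$$

*Step 1: comparing the shapes of two posteriors.* Fix $u,u'$, and put $e=u'-u$ and $h=m_t(u')-m_t(u)$. Then $\nabla\Phi(u')-\nabla\Phi(u)=t(e-h)$. The log-likelihood ratio of $\mu_{u'}$ to $\mu_u$ at $x$ is
$$\Phi(u')-\Phi(u)+\tfrac t2|e|^2-t\langle e,u'-x\rangle .$$
Integrating against $\mu_{u'}$ gives
$$\mathrm{KL}(\mu_{u'}\|\mu_u)=\Phi(u')-\Phi(u)+\tfrac t2|e|^2-\langle\nabla\Phi(u'),e\rangle=B(u',u)+\tfrac t2|h|^2-\tfrac t2|e-h|^2 .$$
Also $W_2^2(\mu_{u'},\mu_u)=|h|^2+W_2^2(\bar\mu_{u'},\bar\mu_u)$. When we apply (F2), the terms $|h|^2$ cancel, leaving
$$W_2^2(\bar\mu_{u'},\bar\mu_u)\le\frac2t\,B(u',u).\tag{2}$$

*Step 2: averaging.* Let $X'\sim\rho$ and $U'=X'+G/\sqrt t$, and let $\rho_u$ be the law of $X'$ given $U'=u$. The chain rule gives $\mathrm{KL}(\rho\|\mu)=K_1+K_2$, where
$$K_1=\mathrm{KL}(\operatorname{law}U'\|\operatorname{law}U),\qquad K_2=\mathbb E\,\mathrm{KL}(\rho_{U'}\|\mu_{U'}).\tag{3}$$
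The law $\mathcal R_t(\rho)$ is the mixture of the laws $\rho_{U'}$ translated by $-m_t(U')$. By joint convexity of $W_2^2$ and (F2), it lies within $\sqrt{2K_2/t}$ of the mixture $\mathbb E\bar\mu_{U'}$. By joint convexity, (2) and (F3), this mixture lies within $\sqrt{2K_1/t}$ of $\mathbb E\bar\mu_U=\mathcal R_t(\mu)$. The two distances sum to at most $2\sqrt{(K_1+K_2)/t}$. □

### B.2 Proofs of Corollary 4.2 and Lemmas 4.3 and 4.4

**Corollary 4.2.** The law $\mathcal R_t(\mu)$ has second moment $\mathrm{mmse}_\mu(t)\le1$. Theorem 4.1 therefore gives, for all $t>0$,
$$\|X'-m_t(X'+G/\sqrt t)\|_2\le1+2\sqrt{p/t}.\tag{4}$$
This proves the first mmse bound.

Now let $t\le p$, and put $\eta=(t/p)^{1/3}$ and $r=t/\eta^2$, so that $r=\eta p$. Couple $X\sim\mu$ and $X'\sim\rho$ optimally, independently of $G$, and put $X_\eta=(1-\eta)X+\eta X'$. By (F4), we may apply (4) to $X_\eta$ with $\eta p$ in place of $p$. Hence $\|X_\eta-m_r(X_\eta+G/\sqrt r)\|_2\le3$.

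By (1), the map $x\mapsto x-m_r(x+g)$ is 1-Lipschitz for every $g$. Since $\|X_\eta-\eta X'\|_2\le1$, we get
$$\big\|\eta X'-m_r\big(\eta(X'+G/\sqrt t)\big)\big\|_2\le4 .$$
So some function of $X'+G/\sqrt t$ estimates $X'$ with $L_2$ error at most $4/\eta$. This is the second mmse bound. Integrating both bounds with (F5) gives the bounds on $I_\rho$.

**Lemma 4.3.** Put $r_j=t_0(1+\epsilon^{-2})^j$. The function $\mathrm{mmse}_\mu$ is nonincreasing with values in $[0,1]$. Hence some integer $0\le j\le\epsilon^{-2}$ has $\mathrm{mmse}_\mu(r_j)-\mathrm{mmse}_\mu(r_{j+1})\le\epsilon^2$. Put $r=r_j$ and $t=r\epsilon^{-2}$. Then $r+t=r_{j+1}$, and $t$ lies in the required range.

Observe $X\sim\mu$ through $U_r$ and $U_t$, with precisions $r$ and $t$ and independent noises. The pair is equivalent to one observation of precision $r+t$. By Pythagoras and $t\ge r$, both $M=m_r(U_r)$ and $m_t(U_t)$ lie within $\epsilon$ of $\mathbb E[X\mid U_r,U_t]$ in $L_2$. With $R=X-m_t(U_t)$, it follows that $\|X-M-R\|_2\le2\epsilon$.

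Given $U_r$, the law of $R$ is $\mathcal R_t(\rho)$ with $\rho=\operatorname{law}(X\mid U_r)$. By (F5), $\mathbb E\,\mathrm{KL}(\rho\|\mu)=I_\mu(r)\le r/2$. Theorem 4.1 gives
$$\mathbb E\,W_2^2(\mathcal R_t(\rho),\mathcal R_t(\mu))\le 2r/t=2\epsilon^2 .$$
So the law of $M+R$ is within $\sqrt2\,\epsilon$ of $\alpha*\mathcal R_t(\mu)$, where $\alpha=\operatorname{law}M$ is centered. Finally $2+\sqrt2<4$.

**Lemma 4.4.** Let $\pi$ be the law of $Z$, and let $\mathcal E=\{D\le2u\}$. The law of $(Z,Z')$ has relative entropy $I(Z;Z')\le I(Z;U)\le ap$ with respect to $\pi\otimes\pi$. Data processing for the indicator of $\mathcal E$ gives
$$\beta\log\frac1{(\pi\otimes\pi)(\mathcal E)}\le ap+\log2 .$$
Now draw $(V,\vartheta)$ and $(V',\vartheta')$ independently from $\varpi$. With probability at least $e^{-2p}(\pi\otimes\pi)(\mathcal E)$, both pairs fail and $\mathcal E$ occurs. In that case $s(V,\vartheta')+s(V',\vartheta)<2u$, so one of these two scores is below $u$. Each exchanged pair has law $Q\otimes\nu$. Therefore
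$$e^{-(2+a/\beta)p}\le2^{1+1/\beta}J_\otimes(u).$$
Under either side condition, $(1+1/\beta)/(2+a/\beta)\le3/2$. Since $2^{3/2}<3$, the claim follows. □

### B.3 Proof of Theorem 3.2

Fix a coupling $\varpi$ with risk $J>0$, and fix $p>\log(1/J)$. Let $Z\sim\varpi(\cdot\mid s<0)$, and let $X,Y$ be the images of its components under the maps of Definition 2.3. Let $\mu_1,\mu_2$ be the images of $Q,\nu$ under those maps. They satisfy the hypotheses of Section 4.

The laws $\rho_1,\rho_2$ of $X,Y$ have densities at most $e^p$ with respect to $\mu_1,\mu_2$. Thus $\mathrm{KL}(\rho_i\|\mu_i)\le p$. With independent Gaussian noises, observe
$$U=(U_1,U_2)=\big(X+G_1/\sqrt{t_1},\ Y+G_2/\sqrt{t_2}\big).\tag{5}$$
The two observations are conditionally independent given $Z$, so $I(Z;U)\le I_{\rho_1}(t_1)+I_{\rho_2}(t_2)$.

Let $Z'$, with images $X',Y'$, be a conditionally independent copy of $Z$ given $U$. Then $\mathbb E|X-X'|^2\le2\,\mathrm{mmse}_{\rho_1}(t_1)$, and likewise for $Y$. If both mmse values are at most $w$, Cauchy–Schwarz and Markov's inequality give
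$$\mathbb P\{D\le2\kappa\Lambda\}\ge\mathbb P\{|X-X'||Y-Y'|\le2\kappa\}\ge1-w/\kappa .$$
We apply Corollary 4.2 and Lemma 4.4 in two cases.

- For $\kappa\ge32$, take $t_1=t_2=p(32/\kappa)^{3/2}$. Then $w=\kappa/2$, $\beta=1/2$ and $a=48\sqrt{32/\kappa}$ are admissible. This gives $a/\beta\le544/\sqrt\kappa$.
- For $1<\kappa<32$, put $\gamma=(\kappa-1)/32$ and take $t_1=t_2=p/\gamma^2$. Since $(1+2\gamma)^2\le1+8\gamma$, the values $w=(1+\kappa)/2$, $\beta=(\kappa-1)/(2\kappa)$ and $a=48/\gamma^2$ are admissible. This gives $a/\beta\le C(\kappa-1)^{-3}$.

In both cases $e^{-p}\le3J_\otimes(\kappa\Lambda)^{1/(2+b_0(\kappa))}$. Let $p\downarrow\log(1/J)$. □

### B.4 Proof of Proposition 3.3

*Balanced coordinates.* Take a singular value decomposition $\Sigma_Q^{1/2}\Sigma_\nu^{1/2}=\sum_{i\le r}\lambda_iu_iw_i^\top$ with $\lambda_i>0$. Using pseudoinverses, put
$$S_i=\langle u_i,\Sigma_Q^{-1/2}(V-\bar v)\rangle,\qquad T_i=-\langle w_i,\Sigma_\nu^{-1/2}(\vartheta-\bar\theta)\rangle .$$
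Then $S$ and $T$ are isotropic and log-concave. On the affine hulls, $-\langle V-\bar v,\vartheta-\bar\theta\rangle=\sum_i\lambda_iS_iT_i$.

If $\Lambda_*=0$, then $D$ and $\Delta$ vanish and we are done. Otherwise put $X_i=\sqrt{\lambda_i/\Lambda_*}\,S_i$ and $Y_i=\sqrt{\lambda_i/\Lambda_*}\,T_i$. These satisfy $\mathbb E|X|^2=\mathbb E|Y|^2=1$, and
$$D=\Lambda_*\langle x-x',y-y'\rangle,\qquad\Delta=\Lambda_*\max_{\text{couplings}}\mathbb E\langle X,Y\rangle.\tag{6}$$
Here we used that any coupling of the images lifts to a coupling of $Q$ and $\nu$. Thus $\Lambda_*$ is an interaction bound and $\Delta\le\Lambda_*$. For Gaussian channels $X$ and $Y$ have the same law, so equality holds.

*Coupling with a Gaussian.* Put $c_1=1/(L_0\sqrt{2\pi e})$. Fix any orthonormal coordinates for $S$, and any for a standard Gaussian $G\in\mathbb R^r$. Construct $S_i=\varphi_i(G_1,\dots,G_i)$ by successive conditional quantile maps. Each $\varphi_i$ is increasing and $C^1$ in its last argument, because the conditional laws are log-concave.

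Let $h$ denote differential entropy. For every $k\le r$, the change-of-variables formula and (F7) give
$$\sum_{i\le k}\mathbb E\log\partial_i\varphi_i=h(S_1,\dots,S_k)-\tfrac k2\log(2\pi e)\ge k\log c_1 .$$
Gaussian integration by parts gives $\mathbb E S_iG_i=\mathbb E\partial_i\varphi_i$. By Jensen's inequality, $\sum_{i\le k}\mathbb ES_iG_i\ge c_1k$ for every $k$.

Given an $r\times r$ matrix $H$, use its left and right singular vectors as the two coordinate systems, ordered by decreasing singular value. Abel summation then gives a coupling with
$$\langle H,\mathbb E\,SG^\top\rangle\ge c_1\|H\|_{\rm nuclear}\ge\langle H,c_1\mathrm{Id}\rangle .$$
The matrices $\mathbb E\,SG^\top$, over all couplings, form a compact convex set. No hyperplane strictly separates $c_1\mathrm{Id}$ from this set, so some coupling has $\mathbb E\,SG^\top=c_1\mathrm{Id}$. The same holds for $T$ and a standard Gaussian $G'$.

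*Joining the two couplings.* Let $(G,G')$ be jointly Gaussian with cross-covariance $\varrho\,\mathrm{Id}$, where $\varrho=c_1^2/2$. Draw $S$ given $G$ and $T$ given $G'$, conditionally independently. The Hermite expansion of $\mathbb E[S_i\mid G]$ consists of $c_1G_i$ and terms of degree at least two with total $L_2$ norm at most one. The same is true of $\mathbb E[T_i\mid G']$. Terms of degree $j$ enter the covariance with a factor $\varrho^j$, so
$$\mathbb ES_iT_i\ge\varrho c_1^2-\varrho^2=c_1^4/4 .$$
This proves the lower bound with $c_0=c_1^4/4$. □

### B.5 Proof of Theorem 3.1

If $\Lambda_*=0$, apply Theorem 3.2. Otherwise rescale so that $\Lambda_*=1$, which gives $c_0\le\Delta\le1$.

For $\kappa\ge32/c_0$, Theorem 3.2 with $c_0\kappa$ in place of $\kappa$ gives the claim with $b(\kappa)=544/\sqrt{c_0\kappa}$. Since $J_\otimes(\cdot)$ is nondecreasing, the value $b(2)$ serves for $2\le\kappa\le32/c_0$. It remains to treat $1<\kappa\le2$.

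Use the setting of Section B.3 in the coordinates (6). Let $\epsilon\in(0,1)$ be chosen below, depending only on $\kappa$. Obtain $t_1$ from Lemma 4.3 for $\mu_1$ with $t_0=p$. Then obtain $t_2$ from it for $\mu_2$ with $t_0=t_1$. Thus $p\le\epsilon^2t_1$ and $t_1\le\epsilon^2t_2$. By Corollary 4.2, the observation (5) satisfies
$$I(Z;U)\le24(t_1+t_2)\le48K_\epsilon^2\,p.\tag{7}$$
Let $R_1=X-m_{t_1}(U_1)$ and $R_2=Y-m_{t_2}(U_2)$, using the denoisers of $\mu_1$ and $\mu_2$ respectively. By Theorem 4.1, the law of $R_i$ is within $2\epsilon$ of $\mathcal R_i:=\mathcal R_{t_i}(\mu_i)$ in $W_2$. In particular $\|R_i\|_2\le3$.

*Step 1: the residuals have correlation at most $\Delta+C\epsilon$.* Write $\operatorname{cor}(\alpha,\alpha')$ for the largest expected inner product over couplings of two laws. By gluing and Cauchy–Schwarz, it is $W_2$-Lipschitz in each argument, with constant equal to the $L_2$ norm of the other. Convolving either argument with a centered law cannot decrease it, because we may add an independent centered vector to an optimal coupling. Lemma 4.3 and (6) therefore give
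$$\mathbb E\langle R_1,R_2\rangle\le\operatorname{cor}(\mathcal R_1,\mathcal R_2)+C\epsilon\le\operatorname{cor}(\mu_1,\mu_2)+C\epsilon=\Delta+C\epsilon.$$

*Step 2: the second residual is nearly centered given $U$.* Let $\mu_{2,U_2}$ be the posterior under the prior $\mu_2$, whose mean is $m_{t_2}(U_2)$. The distance between two means is at most the $W_2$ distance between the laws. By (F2), the chain rule and (3),
$$\mathbb E\big|\mathbb E[R_2\mid U]\big|^2\le\frac2{t_2}\,\mathbb E\,\mathrm{KL}\big(\operatorname{law}(Y\mid U)\,\|\,\mu_{2,U_2}\big)\le\frac2{t_2}\big(p+I(Y;U_1\mid U_2)\big).$$
The variables $U_1-X-(Y,U_2)$ form a Markov chain. Hence $I(Y;U_1\mid U_2)\le I(X;U_1)\le24t_1$, and the display is at most $50\epsilon^2$.

Let $R_1',R_2'$ be the residuals of the conditional copy $Z'$, computed with the same $U$. By (6), $D=\langle R_1-R_1',R_2-R_2'\rangle$. Combining the two steps,
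$$\mathbb ED=2\,\mathbb E\langle R_1,R_2\rangle-2\,\mathbb E\big\langle\mathbb E[R_1\mid U],\mathbb E[R_2\mid U]\big\rangle\le2\Delta+C\epsilon.\tag{8}$$

*Step 3: from the mean to a probability.* Put $\mathcal E=\{D\le2\kappa\Delta\}$ and $\beta=\mathbb P(\mathcal E)$. By conditional Jensen and (F6), a vector with law $\mathcal R_i$ has $L_4$ norm at most $C$. Couple $R_i$ optimally to such a vector. Hölder's inequality then gives
$$\|R_i\mathbf 1_{\mathcal E}\|_2\le2\epsilon+C\beta^{1/4},$$
and the same holds for $R_i'$. So $\mathbb E[|D|\mathbf 1_{\mathcal E}]\le C(\epsilon+\sqrt\beta)$, and
$$\mathbb ED\ge2\kappa\Delta(1-\beta)-C(\epsilon+\sqrt\beta).$$
With (8) and $c_0\le\Delta\le1$, this yields $c_0(\kappa-1)\le C(\epsilon+\sqrt\beta)$. Choose $\epsilon$ to be a small universal multiple of $\kappa-1$. Then $\beta\ge c(\kappa-1)^2$.

By (7), Lemma 4.4 applies with $u=\kappa\Delta$ and $a=48K_\epsilon^2\ge1$. Letting $p\downarrow\log(1/J)$ proves the theorem with $b(\kappa)=48K_\epsilon^2/(c(\kappa-1)^2)$. □

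### B.6 Proofs of Proposition 3.4 and Corollary 3.5

**Proposition 3.4.** (i) Let $\Delta_1$ be the price of $(Q,\nu)$. The $n$-th tensor powers have price $n\Delta_1$, attained by the product of optimal couplings. Take $s=(1+\kappa)n\Delta_1/2+\langle\theta,v\rangle$. By the law of large numbers, $\langle\vartheta,V\rangle/n$ tends to $-\Delta_1$ under that coupling and to $0$ under independence. Both limits follow.

(ii) Let $Q=\nu$ have density proportional to $e^{-|x|}$ on $\mathbb R^d$. Then $|V|$ has the Gamma$(d)$ law and $\Delta=d(d+1)$. Put $R^2=2(\kappa\Delta+1)$ and
$$s(v,\theta)=\tfrac12|v+\theta|^2-1+\tfrac12R^2\big(\mathbf 1\{|v|<R\}+\mathbf 1\{|\theta|<R\}\big).$$
The coupling $\vartheta=-V$ gives $J^\uparrow\ge h:=\mathbb P\{|V|\ge R\}$. We have $h\ge e^{-R}$, and $h\to0$ because $R\ge\sqrt2\,d$.

The event $s<\kappa\Delta$ requires $|V|,|\vartheta|\ge R$ and $|V+\vartheta|<R$. The angle between $V$ and $-\vartheta$ then has cosine above $1/2$. Such a spherical cap has measure at most $e^{-d/8}$. Since $R\le d\sqrt{6\kappa}$,
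$$J_\otimes(\kappa\Delta)\le h^2e^{-d/8}\le h^{2+1/(20\sqrt\kappa)}.$$
Let $d\to\infty$.

(iii) Let $Q=\nu$ be the law of $gG$, where $g\in\mathbb R$ and $G\in\mathbb R^d$ are independent standard Gaussians. Then $\Delta=d$. Take $s=(\kappa+1)d+\langle\theta,v\rangle$. Chebyshev's inequality gives $J_\otimes(\kappa d)\le1/d$. Under $\vartheta=-V$, the risk tends to $\mathbb P\{g^2>\kappa+1\}>0$.

**Corollary 3.5.** (i) The first inequality holds because the product law is a coupling. For the second, apply Theorem 3.1 to $s=m+\kappa\Delta-\xi$.

(ii) The lower bound follows from the product coupling and from the coupling with $\mathbb E\xi=\Delta$. For the upper bound, put $\gamma=1/(2+b_0(2))$ and $H=\|\xi\|_{L_{2q/\gamma}(Q\otimes\nu)}$. Apply Theorem 3.2 to the scores $u+2\Lambda_*\mp\xi$, and then Markov's inequality:
$$\varpi\{|\xi|>u+2\Lambda_*\}\le6(H/u)^{2q}\qquad(u>0).$$
Integration gives $\|\xi\|_{L_q(\varpi)}\le2\Lambda_*+7H$. Conclude with Proposition 3.3 and (F6).

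(iii) The upper bound on $M^\uparrow(\tau)$ follows from (i) and Chebyshev's inequality. By the same argument, for each $\delta\in(0,1)$ there is $K'$, depending only on $\delta$, such that $u=(1+\delta)\Delta+K'\varsigma$ satisfies $\varpi\{\xi>u\}\le\delta^2$ for all couplings.

Put $m=M^\uparrow(\tau)$. If $m>u$, the lower bound is immediate. Otherwise use the coupling with $\mathbb E\xi=\Delta$. By Cauchy–Schwarz and (ii),
$$\Delta\le m+(u-m)\,\varpi\{\xi>m\}+\mathbb E(\xi-u)_+\le(1-\tau)m+\tau u+C\delta(\Delta+\varsigma).$$
Rearrange, and take $\delta$ to be a small multiple of $(1-\tau)\min(\epsilon,1)$. □

### B.7 Proofs of Proposition 5.1, Theorem 5.2 and Corollary 5.3

**Proposition 5.1.** We have $J^\uparrow\le\mathbb P\{\sum_i|\vartheta_i|>m\}\le2^de^{-m/2}$, which is at most $\tau$ for $m=7d$.

By symmetry and independence of the coordinates, every closed half-space with $de_i$ or $-de_i$ on its boundary has $\nu$-mass at least $e^{-d}/4>\tau$. So an ellipsoid $\mathcal C=\{o+Mz:|z|\le1\}$ with $\nu(\mathcal C^c)\le\tau$ contains all the points $\pm de_i$. Hence $|M^{-1}e_i|\le1/d$ for each $i$, and $\|M\|_F\ge d/\|M^{-1}\|_F\ge d^{3/2}$.

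The lowest score of $V$ over $\mathcal C$ is $m+\langle o,V\rangle-|M^\top V|$, and $\mathbb E|M^\top V|^2\ge d^3/3$. By (F6), the Paley–Zygmund inequality and symmetry, with probability at least $c$ we have both $|M^\top V|\ge d^{3/2}/3$ and $\langle o,V\rangle\le0$. If $m<d^{3/2}/3$, then $Q(B_{\mathcal C})\ge c$, which exceeds $\tau$ for large $d$.

**Theorem 5.2.** *The balls cover most models.* Let $\mathcal B$ be the set of points $y$ whose ball of radius 3 has $\mu_2$-mass at most $N^{-1/2}$. Apply Theorem 3.2 with both channels equal to $\mu_2$, with $\kappa=2$, and with the score
$$\tfrac12|y-y'|^2-1+3\cdot\mathbf 1\{y\notin\mathcal B\}.$$
This score has interaction bound 1. The diagonal coupling has risk $\mu_2(\mathcal B)$, and $J_\otimes(2)\le N^{-1/2}$. So $\mu_2(\mathcal B)\le3N^{-c}$. A fresh model therefore lies in none of the sets $\Theta_j$ with probability at most $3N^{-c}+e^{-\sqrt N}$.

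*The constraints remove little mass.* Fix $(i,j)$, and condition on $a_i$ and $b_j$. A fresh model is exchangeable with the $N^3$ pilot models. So the probability that it lies in $\Theta_j$ and scores $a_i$ strictly below $\ell_{ij}$ is at most $N^{-3}$. A union bound gives $\mathbb E\,\nu(\mathcal C_N^c)\le CN^{-c}$.

*Most states are accepted by all of $\mathcal C_N$.* For the analysis only, draw further states $v_1,\dots,v_{N^3}\sim Q$. Define $\mathcal A_N\subseteq\mathcal V$ in the same way as $\mathcal C_N$, with the roles of the channels exchanged. Then $\mathbb E\,Q(\mathcal A_N^c)\le CN^{-c}$.

Let $v\in\mathcal A_N$ through the ball around $a_i$, and let $\theta\in\mathcal C_N$ through the ball around $b_j$. These balls contain pilot points $v_l$ and $\theta_k$ with $s(v,b_j)\ge s(v_l,b_j)$ and $s(a_i,\theta)\ge s(a_i,\theta_k)$. Two uses of the interaction bound give
$$\begin{aligned}s(v,\theta)&\ge s(v,b_j)+s(a_i,\theta)-s(a_i,b_j)-9\Lambda\\&\ge s(v_l,b_j)+s(a_i,\theta_k)-s(a_i,b_j)-9\Lambda\ \ge\ s(v_l,\theta_k)-18\Lambda .\end{aligned}$$
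Except with probability $N^6J_\otimes(18\Lambda)$, every pair $(v_l,\theta_k)$ has score at least $18\Lambda$. On that event $B_{\mathcal C_N}\subseteq\mathcal A_N^c$. This proves the bound, with outer probability if $B_{\mathcal C_N}$ is not Borel.

**Corollary 5.3.** The first two sums bound the probability of an excluded mode or regime. For $i\in\mathcal I$ and $j\in\mathcal J$, restrict the joint law of the state and the return-time model to that mode and regime, and divide by $\max(\alpha_i,\omega_j)$. The marginals of the resulting measure are dominated by the two log-concave laws. Adding the normalized product of the leftover marginals completes it to a coupling of those laws. Its failure mass is therefore at most $u_{ij}$. Sum over $i$ and $j$. □
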